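\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\regu}{\mathcal{R}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\begin{frontmatter}
\title{Sharp constants for all stationary points of nonconvex regularized $M$-estimators over $\ell_q$-balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the leading constant in the recovery bound for stationary points of nonconvex regularized $M$-estimators when the parameter lies in an $\ell_q$-ball of radius $R_q$. Under restricted strong convexity and a well-conditioned population loss, all stationary points lie within a parametric distance, free of logarithms, of one deterministic vector. For $0\le q\le1$ their squared error is consequently at most $(1+o_P(1))R_q(\lambda/\gamma)^{2-q}$, where $\lambda$ is the regularization level and $\gamma$ is the population curvature. The constant $1$ is best possible and replaces a constant larger than $211$ in the bound of Li, Wu, Li, Wang and Yao. The result allows a smaller regularization level, extends to $1<q<2$, and holds adaptively in $(q,R_q)$ for sorted regularizers. For Gaussian regression with noisy and missing covariates we prove a lower bound for all estimators. As the design approaches isotropy, every stationary point of the corrected Lasso, SCAD or MCP attains this bound, constant included.
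\end{abstract}
\end{frontmatter}

\section{Introduction}

When the dimension $n$ exceeds the sample size $m$, a parameter $\beta^*\in\R^n$ can be estimated only if it has some structure. A flexible description of sparsity is membership in
\[
\B_q(R_q):=\Big\{\beta\in\R^n:\sum_{j}|\beta_j|^q\le R_q\Big\},\qquad 0\le q<2,
\]
where for $q=0$ the sum counts the nonzero entries. For $q\le 1$, the order of the minimax error in linear regression is known, and convex regularized $M$-estimators attain it \citep{RWY,NRWY,BLT}.

Many useful estimators are not convex. Regularizers such as SCAD \citep{FL} and MCP \citep{Z} are concave in the size of a coefficient, and correcting least squares for corrupted covariates produces an indefinite loss \citep{LW12}. Numerical methods then return stationary points. \citet{LW15} bounded the error of all of them under exact sparsity. \citet{EG} proved oracle inequalities for stationary points with norm regularizers, and \citet{FZ} treated a class of local solutions of least squares with sorted concave regularizers. For $\ell_q$-balls with $0\le q\le1$, Theorem~1 of \citet{Li} states that every stationary point satisfies
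\begin{equation}\label{old}
\|\tilde\beta-\beta^*\|_2^2\le(\sqrt{57}+7)^2R_q\Big(\frac{\lambda}{\gamma_1-\mu_1+\mu_2/2}\Big)^{2-q}.
\end{equation}
Here $\gamma_1$ is a restricted strong convexity constant, and $\mu_1\ge\mu_2\ge0$ measure the concavity of the regularizer. Its slope $\lambda$ at the origin must be at least twice the largest coordinate of the score, which is typically of order $\sqrt{\log n/m}$.

Much more precise results exist in simpler problems. In the Gaussian sequence model, \citet{DJ} found the minimax constant over $\ell_q$-balls and \citet{ABDJ} attained it adaptively. For a clean isotropic Gaussian design and $q=0$, \citet{SC} showed that the convex estimator SLOPE attains the minimax constant; see also \citet{GGWM}. For corrupted covariates, the sparse minimax results known to us leave constant factors open \citep{BRT,WWBS,RB}. We know of no sharp constant over $\ell_q$-balls for stationary points of a nonconvex $M$-estimator.

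This paper obtains such a constant. Let $\nu^2$ bound the variance of a score coordinate, let the population Hessian have its spectrum in $[\gamma,\kappa\gamma]$, and let $s$ be the effective sparsity of the ball, defined in \eqref{eff}. First, we show that for any fixed $A>1$, all stationary points satisfy
\begin{equation}\label{new}
\|\tilde\beta-\beta^*\|_2^2\le(1+o_P(1))\,\kappa^{(q-1)_+}R_q\Big(\frac{\lambda}{\gamma}\Big)^{2-q},
\qquad \lambda=A\nu\sqrt{\frac{2\log(en/s)}{m}},\qquad 0\le q<2;
\end{equation}
see Theorems~\ref{thm1} and~\ref{thm2}. In the range $q\le1$ of \eqref{old}, the constant is $1$ for every $\kappa$. The concavity no longer enters the leading term, and $\log n$ is reduced to $\log(en/s)$. Second, a single sorted regularizer achieves \eqref{new} without knowledge of $q$ or $R_q$. Third, in the corrupted regression model used by \citet{Li}, no estimator improves on the limit of \eqref{new} as $A,\kappa\downarrow1$, provided that $R_q\to\infty$ or the covariates are clean; see Theorem~\ref{thm3}. For $q\le 1$ the constant for the $\ell_1$ error is attained as well. Our hypotheses differ in part from those of \eqref{old}, and Remark~\ref{rem1} compares them.

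The proof compares a stationary point with the minimizer of the regularized population loss. This idea comes from \citet{vdG}, who showed for the Lasso with Gaussian design that bias dominates variance; \citet{BK} give related expansions for convex estimators. We carry out the comparison for nonconvex objectives, at regularization levels arbitrarily close to the noise threshold, and we bound the population bias over $\ell_q$-balls with the exact constant.

Section~\ref{sec2} states the assumptions and Section~\ref{sec3} proves the recovery bounds. Section~\ref{sec4} treats corrupted linear regression, and Section~\ref{sec5} concludes. The probabilistic arguments are in the Appendix.

We use the following notation. For $v\in\R^n$, the numbers $|v|_{(1)}\ge\dots\ge|v|_{(n)}$ are its ordered absolute entries, and $v_S$ is $v$ with the entries outside $S$ set to zero. We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. The identity matrix is $\I$, its columns are $e_j$, and $\psi_1$ refers to the sub-exponential norm.

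\section{Problem setup}\label{sec2}

\subsection{Nonconvex regularized $M$-estimation}

Let $\beta^*\in\B_q(R_q)$ with $0\le q<2$. We study the problem
\[
\min_{\beta\in\Omega}\ \{\loss_m(\beta)+\regu(\beta)\},
\]
where the empirical loss $\loss_m$ is differentiable and $\Omega$ is a closed convex subset of $\{\beta:\|\beta\|_1\le r\}$. For our regularizers, $\regu+\frac\mu2\|\cdot\|_2^2$ is convex for some $\mu\ge0$, and we put $\partial\regu(\beta):=\partial(\regu+\frac\mu2\|\cdot\|_2^2)(\beta)-\mu\beta$. A point $\tilde\beta\in\Omega$ is \emph{stationary} if some $\tilde g\in\partial\regu(\tilde\beta)$ satisfies
\begin{equation}\label{stat}
\langle\nabla\loss_m(\tilde\beta)+\tilde g,\beta-\tilde\beta\rangle\ge0\quad\text{for all }\beta\in\Omega.
\end{equation}
Every local minimizer is stationary.

\subsection{Loss function and restricted strong convexity}

Let $\loss$ denote the population loss.

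\begin{Assumption}\label{as1}
The function $\loss$ is twice continuously differentiable near $U:=\{\beta:\|\beta-\beta^*\|_2\le\varrho\}$, and $\nabla\loss(\beta^*)=0$. On $U$ we have $\gamma\I\preceq\nabla^2\loss\preceq\kappa\gamma\I$, where $\gamma>\mu$.
\end{Assumption}

The function $\loss+\regu$ is then strongly convex on $U$, so we may define
\[
b:=\argmin_{\beta\in U}\{\loss(\beta)+\regu(\beta)\},\qquad g:=-\nabla\loss(b),\qquad \xi:=\nabla\loss_m(b)-\nabla\loss(b).
\]
The vectors $b$ and $g$ are deterministic. We use the restricted strong convexity (RSC) condition of \citet{LW15} with base point $b$:
\begin{equation}\label{rsc}
\langle\nabla\loss_m(\beta)-\nabla\loss_m(b),\beta-b\rangle\ge\gamma_1\|\beta-b\|_2^2-\tau\|\beta-b\|_1^2\quad\text{for all }\beta\in\Omega.
\end{equation}
For a quadratic loss, the left side depends only on $\beta-b$, so the usual RSC inequality implies \eqref{rsc}.

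\subsection{Nonconvex regularizer and regularity conditions}

We allow the sorted regularizers of \citet{FZ}, which include the separable ones.

\begin{Assumption}\label{as2}
We have $\regu(\beta)=\sum_{j=1}^n\rho_j(|\beta|_{(j)})$, where each $\rho_j$ is continuously differentiable on $[0,\infty)$ and
\begin{enumerate}[\rm(i)]
\item $\rho_j(0)=0$ and $0\le\rho_j'\le\lambda_j:=\rho_j'(0)$;
\item $t\mapsto\rho_j'(t)+\mu t$ is nondecreasing;
\item $\rho_1'\ge\dots\ge\rho_n'$ pointwise, $\lambda_n>0$, and $j\lambda_j^2$ is nondecreasing in $j$.
\end{enumerate}
\end{Assumption}

\begin{Example}
Take levels $\lambda_1\ge\dots\ge\lambda_n>0$ with $j\lambda_j^2$ nondecreasing. Assumption~\ref{as2} holds for
\[
\rho_j'(t)=\lambda_j,\qquad \rho_j'(t)=\lambda_j\wedge\frac{(a\lambda_j-t)_+}{a-1},\qquad \rho_j'(t)=(\lambda_j-\mu t)_+,
\]
with concavity $0$, $1/(a-1)$ and $\mu$, respectively. Equal levels give the Lasso, SCAD and MCP. Unequal levels give SLOPE \citep{Bog} and the sorted SCAD and MCP. Every regularizer of \citet{Li} satisfies Assumption~\ref{as2} with equal $\rho_j$ and $\mu=\mu_1$.
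\end{Example}

\section{Main results}\label{sec3}

Assumptions~\ref{as1} and~\ref{as2} are in force throughout this section. Fix a reference level $\ell>0$ and set
\[
\Delta:=\Big(\sum_j(\lambda_j-\ell)_+^2\Big)^{1/2},\qquad
E_0:=\Big(\kappa^{(q-1)_+}R_q(\ell/\gamma)^{2-q}\Big)^{1/2},\qquad E:=E_0+\Delta/\gamma.
\]
If all levels equal $\lambda$, one takes $\ell=\lambda$ and has $\Delta=0$. We need three deterministic lemmas.

\begin{Lemma}\label{lem1}
The function $\regu+\frac\mu2\|\cdot\|_2^2$ is convex. For $\beta,\beta'\in\R^n$ and $z\in\partial\regu(\beta)$ the following hold.
\begin{enumerate}[\rm(a)]
\item $\regu(\beta')\ge\regu(\beta)+\langle z,\beta'-\beta\rangle-\frac\mu2\|\beta'-\beta\|_2^2$.
\item $z_j\beta_j\ge0$ for all $j$, and $\sum_j(|z_j|-\ell)_+^2\le\Delta^2$.
\item If $|S|=k$, then $\regu(\beta)\ge\regu(\beta_S)+\sum_{j=1}^{n-k}\lambda_{k+j}|\beta_{S^c}|_{(j)}-\frac\mu2\|\beta_{S^c}\|_2^2$.
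\item If $\beta$ has $k_0$ nonzero entries, then $|z_j|+\mu|\beta_j|\ge\lambda_{k_0}$ for $j\in\supp(\beta)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $i<j$ the difference $\rho_i-\rho_j$ is nondecreasing. Exchanging pairs therefore gives the representation of \citet{FZ},
\begin{equation}\label{max}
\regu(\beta)=\max_\pi\sum_j\rho_{\pi(j)}(|\beta_j|),
\end{equation}
where $\pi$ runs over permutations. Each function $\rho_j(|t|)+\mu t^2/2$ is convex. This proves the convexity claim and (a).

Shrinking a coordinate does not increase $\regu$. Applying (a) to $\beta'=\beta-t\beta_je_j$ and letting $t\downarrow0$ gives $z_j\beta_j\ge0$. By \eqref{max}, $\regu(\beta+tv)-\regu(\beta)\le t\sum_j\lambda_j|v|_{(j)}$ for $t>0$. Hence (a) implies
\[
\langle z,v\rangle\le\sum_j\lambda_j|v|_{(j)}\le\ell\|v\|_1+\Delta\|v\|_2 .
\]
For $v_j=\operatorname{sign}(z_j)(|z_j|-\ell)_+$, the left side equals $\ell\|v\|_1+\|v\|_2^2$. This proves (b).

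For (c), assign $\rho_1,\dots,\rho_k$ to $S$ and the other functions to $S^c$ in \eqref{max}, and use $\rho_j(t)\ge\lambda_jt-\mu t^2/2$. For (d), let $S=\supp(\beta)\setminus\{j\}$. Then (c) and (a) give
\[
\lambda_{k_0}|\beta_j|-\tfrac\mu2\beta_j^2\le\regu(\beta)-\regu(\beta_S)\le z_j\beta_j+\tfrac\mu2\beta_j^2 .
\]
Divide by $|\beta_j|$.
\end{proof}

The next lemma supplies the sharp constant.

\begin{Lemma}\label{lem2}
If $E<\varrho$, then $\|b-\beta^*\|_2\le E$ and $g\in\partial\regu(b)$.
\end{Lemma}

\begin{proof}
Put $d=b-\beta^*$ and $H=\int_0^1\nabla^2\loss(\beta^*+ud)\,du$, so that $g=-Hd$. By optimality on the ball $U$, there is $t\ge0$ such that $z:=-(H+t\I)d\in\partial\regu(b)$, with $t=0$ if $\|d\|_2<\varrho$. The spectrum of $H+t\I$ lies in $[\gamma',\kappa\gamma']$, where $\gamma'=\gamma+t$. Define $x\ge0$ by $\gamma'x^2=-\langle z,d\rangle$. Then
\[
\|d\|_2\le x,\qquad \|z\|_2\le\sqrt\kappa\,\gamma'x .
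\]
Let $J=\{j:z_jd_j<0\}$. On $J$, Lemma~\ref{lem1}(b) gives $b_jd_j\le0$, and so
\begin{equation}\label{shrink}
|d_j|\le|b_j-d_j|=|\beta_j^*|\qquad(j\in J).
\end{equation}
Thus $d_J\in\B_q(R_q)$. The second part of Lemma~\ref{lem1}(b) yields
\[
\gamma'x^2\le\sum_{j\in J}|z_j||d_j|\le F+\Delta x,\qquad F:=\sum_{j\in J}(|z_j|\wedge\ell)|d_j| .
\]
If $q\le1$, set $\alpha=2(1-q)/(2-q)$. H\"older's inequality gives
\[
F\le\ell\|d_J\|_1\le\ell R_q^{1/(2-q)}x^\alpha .
\]
If $1<q<2$, set $\alpha=2(q-1)/q$. H\"older's inequality with exponents $q$ and $2/\alpha$ gives
\[
F\le R_q^{1/q}\ell^{1-\alpha}\|z\|_2^\alpha\le R_q^{1/q}\ell^{1-\alpha}(\sqrt\kappa\,\gamma'x)^\alpha .
\]
In both cases $0\le\alpha\le1$, and since $\gamma'\ge\gamma$,
\[
x^2\le E_0^{2-\alpha}x^\alpha+\Delta x/\gamma .
\]
If $x>E_0$, the right side is at most $Ex$. Therefore $\|d\|_2\le x\le E<\varrho$ in all cases. It follows that $t=0$ and $g=z$.
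\end{proof}

We next show that $b$ is sparse and that $g$ has few large entries. The counting step adapts an argument of \citet{vdG}.

\begin{Lemma}\label{lem3}
Let $E<\varrho$ and $0<\epsilon\le1/3$, and let the integer $k\le n$ satisfy
\begin{equation}\label{k}
k\ge2R_q(\gamma/\ell)^q,\qquad \epsilon\sqrt k\,\lambda_k\ge5\kappa\gamma E .
\end{equation}
There is a deterministic set $S\supseteq\supp(b)$ with $|S|=k$ and $|g_{S^c}|_{(j)}\le\epsilon\lambda_{k+j}$ for $1\le j\le n-k$. If $q\le1$, then also
\begin{equation}\label{bias1}
\|b-\beta^*\|_1\le R_q(\ell/\gamma)^{1-q}+\sqrt{2k}\,\{\Delta/\gamma+(\kappa-1)E\}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $T=\{j:|\beta_j^*|>\ell/\gamma\}$. Then $|T|\le k/2$ and $\|\beta^*_{T^c}\|_2^2\le R_q(\ell/\gamma)^{2-q}\le E^2$. Put $h_j=|g_j|+\mu|b_j|$. Lemma~\ref{lem2} gives $\|h_{T^c}\|_2\le\kappa\gamma E+2\mu E\le3\kappa\gamma E$. For $j\ge k$, at least $j/2$ of the $j$ largest entries of $h$ lie outside $T$. Hence
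\[
|h|_{(j)}\le3\sqrt2\,\kappa\gamma E/\sqrt j\le\epsilon\lambda_k\sqrt{k/j}\le\epsilon\lambda_j\qquad(j\ge k).
\]
If $b$ has $k_0\ge1$ nonzero entries, Lemma~\ref{lem1}(d) gives $|h|_{(k_0)}\ge\lambda_{k_0}$, which forces $k_0<k$. On $\supp(b)$ we then have $h_j\ge\lambda_k>|h|_{(k)}$. So the indices of the $k$ largest entries of $h$ form a suitable set $S$.

For \eqref{bias1}, let $d=b-\beta^*$. We claim that
\[
|d_j|\le\big(|\beta_j^*|\wedge(\ell/\gamma)\big)+\gamma^{-1}\{(|g_j|-\ell)_++|g_j+\gamma d_j|\}.
\]
If $g_jd_j\ge0$, this holds because $\gamma|d_j|\le|g_j+\gamma d_j|$. Otherwise it follows from \eqref{shrink} and $\gamma|d_j|\le|g_j|+|g_j+\gamma d_j|$. Outside $S\cup T$ the first term alone bounds $|d_j|$. The first terms sum to at most $R_q(\ell/\gamma)^{1-q}$. For the others, apply the Cauchy--Schwarz inequality on $S\cup T$, Lemma~\ref{lem1}(b), and $\|g+\gamma d\|_2=\|(H-\gamma\I)d\|_2\le(\kappa-1)\gamma E$.
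\end{proof}

\subsection{Deterministic results}

With $S$ as in Lemma~\ref{lem3}, the noise enters only through
\[
N:=\Big(\|\xi_S\|_2^2+\sum_{j=1}^{n-k}\big(|\xi_{S^c}|_{(j)}-(1-3\epsilon)\lambda_{k+j}\big)_+^2\Big)^{1/2}.
\]

\begin{Theorem}\label{thm1}
Let the conditions of Lemma~\ref{lem3} hold. Suppose that $b\in\Omega$ and that the RSC condition \eqref{rsc} holds with
\[
2\tau r\le\epsilon\lambda_n,\qquad c_0:=\gamma_1-\mu-2\tau k>0 .
\]
Then every stationary point $\tilde\beta$ satisfies
\[
\|\tilde\beta-b\|_2\le\frac N{c_0},\qquad
\|\tilde\beta-b\|_1\le\frac{\sqrt k\,N}{c_0}+\frac{N^2}{4c_0\epsilon\lambda_n},
\]
and consequently
\begin{equation}\label{det}
\|\tilde\beta-\beta^*\|_2\le\Big(\kappa^{(q-1)_+}R_q(\ell/\gamma)^{2-q}\Big)^{1/2}+\frac\Delta\gamma+\frac N{c_0}.
\end{equation}
\end{Theorem}

\begin{proof}
Put $\delta=\tilde\beta-b$ and $\Pi=\sum_{j=1}^{n-k}\lambda_{k+j}|\delta_{S^c}|_{(j)}$. By \eqref{stat} with $\beta=b$ and Lemma~\ref{lem1}(a),
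\[
\langle\nabla\loss_m(\tilde\beta),\delta\rangle\le\langle\tilde g,b-\tilde\beta\rangle\le\regu(b)-\regu(\tilde\beta)+\tfrac\mu2\|\delta\|_2^2 .
\]
Since $b_{S^c}=0$, Lemma~\ref{lem1}(c) and then Lemma~\ref{lem1}(a) give
\[
\regu(\tilde\beta)\ge\regu(b+\delta_S)+\Pi-\tfrac\mu2\|\delta_{S^c}\|_2^2\ge\regu(b)+\langle g,\delta_S\rangle+\Pi-\tfrac\mu2\|\delta\|_2^2 .
\]
Combine these inequalities with \eqref{rsc} and $\nabla\loss_m(b)=\xi-g$ to obtain
\[
(\gamma_1-\mu)\|\delta\|_2^2\le\tau\|\delta\|_1^2-\langle\xi,\delta\rangle+\langle g,\delta_{S^c}\rangle-\Pi .
\]
By Lemma~\ref{lem3} and the rearrangement inequality, $\langle g,\delta_{S^c}\rangle\le\epsilon\Pi$. Since $\|\delta_{S^c}\|_1=\|\tilde\beta_{S^c}\|_1\le r$, we also have
\[
\tau\|\delta\|_1^2\le2\tau k\|\delta\|_2^2+2\tau r\|\delta_{S^c}\|_1\le2\tau k\|\delta\|_2^2+\epsilon\Pi .
\]
Rearrangement and the Cauchy--Schwarz inequality now give
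\[
c_0\|\delta\|_2^2+\epsilon\Pi\le-\langle\xi,\delta\rangle-(1-3\epsilon)\Pi\le N\|\delta\|_2 .
\]
Hence $\|\delta\|_2\le N/c_0$ and $\epsilon\lambda_n\|\delta_{S^c}\|_1\le\epsilon\Pi\le N^2/(4c_0)$. These prove the first two bounds, and Lemma~\ref{lem2} gives \eqref{det}.
\end{proof}

\begin{Remark}\label{rem1}
(i) For equal levels $\lambda\ge2\|\xi\|_\infty$ and $\epsilon=1/6$, we have $N=\|\xi_S\|_2\le\lambda\sqrt k/2$. For bounded $\kappa$, this recovers the order $R_q\lambda^{2-q}$ of \eqref{old}. The gain is that $S$ is deterministic, so $\|\xi_S\|_2$ is typically of the smaller order $\sqrt{k/m}$.

(ii) \citet{Li} assume the quadratic RSC bound only for $\|\delta\|_2\le3$, and a bound of the form $\gamma_2\|\delta\|_2-\tau'\|\delta\|_1$ beyond. This form also suffices here. In the second range, \eqref{stat} and $\|\tilde g\|_\infty\le\lambda_1$ give $\gamma_2\|\delta\|_2\le2r(\tau'+\lambda_1+\|\nabla\loss_m(b)\|_\infty)$. If the right side is at most $3\gamma_2$, that range contains no stationary point.

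(iii) The bound \eqref{old} uses no upper curvature bound, and its conditions are imposed at $\beta^*$. Those hypotheses alone cannot give a result for $q>1$. Take $\lambda=2\sqrt{\log n/m}$, $r=1/(4\lambda)$, $\beta_1^*=0$, $\beta_j^*=r/(n-1)$ for $j>1$, and
\[
\loss_m(\beta^*+\delta)=\frac12\Big(\delta_1+\frac\lambda2\sum_{j>1}\delta_j\Big)^2+\frac12\sum_{j>1}\delta_j^2 .
\]
The conditions of \citet[Theorem~1]{Li} hold for the Lasso, with $\gamma_1=\gamma_2=1/2$ and $\tau_1=\tau_2=1$ in their notation. If $n$ is a large enough power of $m$, then $\|\beta^*\|_q\to0$, while $(1/8-\lambda)e_1$ is stationary for large $m$.

(iv) Our requirement $\gamma_1>\mu$ is that of \citet{Li} when $\mu_2=0$, as in their preferred decomposition of SCAD and MCP. It is stronger when $\mu_2>0$. Concentration around one point does need $\mu<\gamma$. Take the loss $\frac\gamma2\|\beta-\beta^*\|_2^2$, the MCP with $\mu\ge\gamma$, and all nonzero $\beta_j^*$ equal to $\lambda/\gamma$. Then both $0$ and $\beta^*$ are stationary.
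\end{Remark}

\subsection{Statistical results}\label{sec32}

Consider a sequence of problems with $m\to\infty$ and $\|\beta^*\|_2=O(1)$. The numbers $q,\gamma,\kappa,\varrho,\mu$, a noise level $\nu>0$ and a factor $A>1$ are fixed. Define the threshold $w$ and the \emph{effective sparsity} $s$ by
\begin{equation}\label{eff}
w(x):=\nu\sqrt{\frac{2\log(en/x)}m}\quad(1\le x\le n),\qquad R_q=s\,w(s)^q .
\end{equation}
The function $x\,w(x)^q$ is increasing, so $s$ is unique. We assume that $s$ lies in a known range $1\le\underline s\le s\le\bar s$, with
\begin{equation}\label{regime}
s\to\infty,\qquad \bar s/n\to0,\qquad \bar s\log(en/\bar s)/m\to0 .
\end{equation}
The levels and the feasible region are
\begin{equation}\label{tune}
\lambda_j=A\,w\big((j\vee\underline s)\wedge\bar s\big),\qquad \Omega=\{\beta:\|\beta\|_1\le r\},\qquad \sqrt s/r\to0,\quad r\,w(\bar s)\le r_0 .
\end{equation}
These levels are nonincreasing, and $j\lambda_j^2$ is nondecreasing. The choice $\underline s=\bar s=s$ gives a separable regularizer. The choice $\underline s=1$ and $r=r_0/w(\bar s)$ gives one estimator for all $q$ and all $s\le\bar s$.

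\begin{Assumption}\label{as3}
\begin{enumerate}[\rm(i)]
\item With probability tending to one, \eqref{rsc} holds with $\tau=\tau_1\log(en/\bar s)/m$, for fixed $\gamma_1>\mu$ and $\tau_1>0$.
\item Each $\xi_j$ is the average of $m$ i.i.d.\ centred variables with uniformly bounded $\psi_1$-norm. For every fixed $\eta>0$, their variance is at most $(1+\eta)\nu^2$ for all but $O(s)$ indices $j$.
\end{enumerate}
\end{Assumption}

No independence between the coordinates of $\xi$ is required.

\begin{Theorem}\label{thm2}
There is $r_0=r_0(A,\nu,\tau_1)>0$ with the following property. Let Assumptions~\ref{as1}--\ref{as3} and conditions \eqref{regime} and \eqref{tune} hold, and put $\ell=Aw(s)$. Then, uniformly over all stationary points $\tilde\beta$,
\begin{gather}
\|\tilde\beta-b\|_2=O_P\big(\sqrt{s/m}\big),\qquad \|\tilde\beta-b\|_1=O_P\big(s/\sqrt m\big),\label{loc}\\
\|\tilde\beta-\beta^*\|_2^2\le(1+o_P(1))\,\kappa^{(q-1)_+}R_q(\ell/\gamma)^{2-q}.\label{l2}
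\end{gather}
If $q\le1$, then also
\begin{equation}\label{l1}
\|\tilde\beta-\beta^*\|_1\le\big(1+22\kappa(\kappa-1)+o_P(1)\big)R_q(\ell/\gamma)^{1-q}.
\end{equation}
\end{Theorem}

\begin{Remark}
(i) The constant $1$ cannot be lowered. Take $\loss(\beta)=\frac\gamma2\|\beta-\beta^*\|_2^2$ and equal levels. Let $\beta^*$ have $\lfloor R_q(\gamma/\ell)^q\rfloor$ entries equal to $\ell/\gamma$, and the rest zero. Then $b=0$, and \eqref{loc} shows that every stationary point gives asymptotic equality in \eqref{l2} and \eqref{l1} with $\kappa=1$.

(ii) By \eqref{loc}, the error of every stationary point equals $\|b-\beta^*\|_2+O_P(\sqrt{s/m})$ for each individual $\beta^*$. If the nonzero coefficients lie inside the flat region of SCAD or MCP, then $b=\beta^*$ and the logarithm disappears.
\end{Remark}

The proof uses the inequality
\begin{equation}\label{wlip}
0\le w(x)-w(x')\le\frac{\nu}{\sqrt{2m}}\log\frac{x'}x\qquad(1\le x\le x'\le n),
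\end{equation}
which holds because the square root is $\frac12$-Lipschitz on $[1,\infty)$. It also uses the following lemma, proved in the Appendix.

\begin{Lemma}\label{lem4}
Let Assumption~\ref{as3}(ii), \eqref{regime} and \eqref{tune} hold. Fix $\epsilon>0$ with $(1-3\epsilon)A>1$. If $S$ is deterministic and $s\le k=|S|=O(s)$, then $N=O_P(\sqrt{s/m})$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We have $\lambda_j\le\ell$ for $j\ge s$ and $\lambda_j\le Aw(j)$ for $j<s$. By \eqref{wlip},
\[
\Delta^2\le\frac{A^2\nu^2}{2m}\int_0^s\log^2(s/x)\,dx=\frac{A^2\nu^2s}m .
\]
Since $E_0^2\asymp s\log(en/s)/m$, it follows that $\sqrt{s/m}=o(E_0)$ and $E=(1+o(1))E_0\to0$. For any $k\asymp s$ we have $\lambda_k\ge Aw(k\vee s)=(1-o(1))\ell$. Fix $\epsilon$ as in Lemma~\ref{lem4}. Then \eqref{k} holds eventually for $k=\lceil Cs\rceil$ with a large constant $C\ge1$. Lemmas~\ref{lem2} and~\ref{lem3} give, without use of Assumption~\ref{as3},
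\begin{equation}\label{bfacts}
\|b-\beta^*\|_2\to0,\qquad |\supp(b)|=O(s).
\end{equation}

It follows that $\|b\|_1=O(\sqrt s)=o(r)$, so $b\in\Omega$ eventually. With $r_0=\epsilon\nu^2/\tau_1$ we have $2\tau r\le\epsilon w(\bar s)\le\epsilon\lambda_n$. Moreover, $\tau k\to0$ by \eqref{regime}. Theorem~\ref{thm1} therefore applies with probability tending to one, and $c_0\to\gamma_1-\mu$. Lemma~\ref{lem4} and $\lambda_n\ge\nu/\sqrt m$ yield \eqref{loc} and \eqref{l2}.

For $q\le1$, apply Lemma~\ref{lem3} again, now with $\epsilon=1/3$ and $k=\lceil240\kappa^2R_q(\gamma/\ell)^q\rceil$. Condition \eqref{k} holds eventually because $\sqrt{240}/3>5$. Furthermore,
\[
\sqrt{2k}\,E=(\sqrt{480}+o(1))\,\kappa R_q(\ell/\gamma)^{1-q},\qquad \sqrt k\,\Delta=O(s/\sqrt m),\qquad s/\sqrt m=o(R_q\ell^{1-q}).
\]
Since $\sqrt{480}<22$, \eqref{bias1} and \eqref{loc} give \eqref{l1}.
\end{proof}

\section{Minimax optimality in the corrupted linear regression model}\label{sec4}

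Let $X\sim\mathcal N(0,\Sigma)$ and $y\mid X\sim\mathcal N(\langle X,\beta^*\rangle,\sigma^2)$. We observe $m$ independent copies $(Z_i,y_i)$ of $(Z,y)$, where
\[
Z=M\circ(X+W)/(1-\vartheta).
\]
Here $\circ$ is the entrywise product, $W\sim\mathcal N(0,\sigma_w^2\I)$, and $M$ has independent Bernoulli$(1-\vartheta)$ entries. The variables $(X,y)$, $W$ and $M$ are independent. The constants $\sigma>0$, $\sigma_w\ge0$ and $\vartheta\in[0,1)$ are fixed and known. The case $\vartheta=0$ is additive noise, and the case $\sigma_w=0$ is missing data. The corrected loss of \citet{LW12} is
\[
\loss_m(\beta)=\tfrac12\beta^\top\hat\Gamma\beta-\frac1m\sum_iy_i\langle Z_i,\beta\rangle,\qquad
\hat\Gamma=\frac1m\sum_i\big\{Z_iZ_i^\top-\vartheta\diag(Z_iZ_i^\top)\big\}-\sigma_w^2\I .
\]
Its expectation is $\loss(\beta)=\frac12\beta^\top\Sigma\beta-\beta^\top\Sigma\beta^*$.

Fix $B>0$ and $\mu<\gamma<1<\kappa\gamma$. Let $\Theta$ consist of the pairs $(\beta^*,\Sigma)$ such that $\beta^*\in\B_q(R_q)$, $\|\beta^*\|_2\le B$, and $\Sigma$ has unit diagonal and spectrum in $[\gamma,\kappa\gamma]$. Put
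\begin{equation}\label{nu}
\omega:=\frac{1+\sigma_w^2}{1-\vartheta}-1,\qquad \nu^2:=(1+\omega)(\sigma^2+\omega B^2).
\end{equation}

\begin{Theorem}\label{thm3}
Let $0\le q<2$, let $\regu$ satisfy Assumption~\ref{as2}, and let \eqref{eff}--\eqref{tune} hold with a sufficiently small constant $r_0$.
\begin{enumerate}[\rm(i)]
\item The conclusions of Theorem~\ref{thm2} hold for the corrected loss, uniformly over $\Theta$.
\item Suppose that $R_q\to\infty$ or $\omega=0$. For every $\eta>0$, with the infimum taken over all estimators,
\[
\inf_{\hat\beta}\sup_\Theta\ \PP\Big(\|\hat\beta-\beta^*\|_2^2\ge(1-\eta)R_qw(s)^{2-q}\ \text{ and }\ \|\hat\beta-\beta^*\|_1\ge(1-\eta)R_qw(s)^{1-q}\Big)\to1 .
\]
\item If $\Theta$ is restricted to $\Sigma=\I$, then (i) and (ii) hold with $\gamma=\kappa=1$,
\[
\hat\Gamma=\frac1{m(1+\omega)}\sum_iZ_iZ_i^\top\qquad\text{and}\qquad\nu^2=(1+\omega)\sigma^2+\omega B^2 .
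\]
\end{enumerate}
\end{Theorem}

The proof is in the Appendix.

\begin{Remark}
(i) The ratio of the upper to the lower bound for the squared error is $\kappa^{(q-1)_+}(A/\gamma)^{2-q}$, which tends to $1$ as $A,\kappa\downarrow1$. In this limit the minimax squared error, in probability, is
\[
R_q\Big\{\frac{2(1+\omega)(\sigma^2+\omega B^2)\log(n/s)}m\Big\}^{1-q/2}.
\]
Every stationary point attains it, for every regularizer in Assumption~\ref{as2} with $\mu<1$. The same is true of the $\ell_1$ error for $q\le1$. Even for clean data, this carries the sharp adaptivity of \citet{SC} from $q=0$ to all $q<2$, for the estimator \eqref{tune} and $s\to\infty$.

(ii) Not knowing the design covariance adds exactly $\omega^2B^2$ to the effective noise variance. For missing data, \citet{WWBS} discovered that the two cases have different orders, and \citet{RB} obtained matching rates. The variance \eqref{nu} with $\sigma_w=0$ appears in \citet{WWBS} as the bound on the limiting variance of a debiased coordinate.
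\end{Remark}

\section{Conclusion}\label{sec5}

The error of a stationary point is a deterministic bias plus a fluctuation of parametric order. Bounding the bias exactly gives the sharp form of \eqref{old}, and in corrupted regression it gives the minimax constant. The match with the minimax constant is proved only near isotropic designs, in probability, and for a known noise level $\nu$. For general $\kappa$, Theorem~\ref{thm3} shows optimality up to a constant factor. We have not determined the minimax constant when the covariates are corrupted and $R_q$ stays bounded.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem4}}

Let $A'=(1-3\epsilon)A$ and choose $1<A_0<A_1<A'$. Let $J$ be the set of indices whose summands have variance above $A_0\nu^2$. Then $|J|=O(s)$, and so $\EE\|\xi_{S\cup J}\|_2^2=O(s/m)$.

A centred variable $\zeta$ with bounded $\psi_1$-norm satisfies $\log\EE e^{u\zeta}\le u^2\EE\zeta^2/2+C|u|^3$ for small $|u|$. For $j\notin J$ and $|u|$ below a constant, this is at most $A_0^2\nu^2u^2/2$. Chernoff's bound gives a constant $t_0>0$ such that
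\[
\PP(|\xi_j|>t)\le2\exp\{-mt^2/(2A_0^2\nu^2)\}\qquad(j\notin J,\ 0\le t\le t_0).
\]
Since $\log(en)\le\bar s\log(en/\bar s)=o(m)$, we have $\|\xi_{J^c}\|_\infty\le t_0$ with probability tending to one.

We control the order statistics by an exponential moment, as in \citet{BLT}. Put $Y_j=\exp\{m\xi_j^2/(2A_1^2\nu^2)\}$. Integrating the tail bound shows that $\EE[Y_j\mathbf 1\{|\xi_j|\le t_0\}]$ is bounded uniformly in $j\notin J$. Let $\alpha=(A'/A_1)^2-1>0$. By Markov's inequality, $\sum_{j\notin J}Y_j\le n(n/\bar s)^\alpha$ with probability tending to one. The $j$th largest term is at most $1/j$ times the sum. On this event, for all $j$,
\[
|\xi_{J^c}|_{(j)}^2\le\frac{2A_1^2\nu^2}m\Big\{\log\frac nj+\alpha\log\frac n{\bar s}\Big\}\le A'^2w(j\wedge\bar s)^2 .
\]
The same bound holds for $\xi_{S^c\setminus J}$. Since $k\ge\underline s$, we have $(1-3\epsilon)\lambda_{k+j}=A'w((k+j)\wedge\bar s)$. Sorting is $1$-Lipschitz in the Euclidean norm, so \eqref{wlip} gives
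\[
N\le\|\xi_S\|_2+\|\xi_J\|_2+\frac{A'\nu}{\sqrt{2m}}\Big(\sum_{j\ge1}\log^2(1+k/j)\Big)^{1/2}.
\]
The last sum is at most $k\int_0^\infty\log^2(1+1/x)\,dx=O(s)$. \qed

\subsection*{Proof of the upper bounds in Theorem~\ref{thm3}}

It suffices to verify the assumptions of Theorem~\ref{thm2} along an arbitrary sequence in $\Theta$, with constants that do not depend on the sequence. In both (i) and (iii), $\EE\hat\Gamma=\Sigma$ and $\EE[yZ]=\Sigma\beta^*$. Hence Assumption~\ref{as1} holds, and so does \eqref{bfacts}. Write $p=1-\vartheta$ and $\phi=1+\sigma_w^2$, so that $\phi/p=1+\omega$.

\emph{The RSC condition.} Given $M$, the variable $\langle Z,v\rangle$ is centred Gaussian with variance at most $(\kappa\gamma+\sigma_w^2)\|v\|_2^2/p^2$. For a unit vector $v$, the quantity $v^\top(\hat\Gamma-\Sigma)v$ is therefore an average of i.i.d.\ centred variables with bounded $\psi_1$-norm. Let $\eta=(\gamma-\mu)/4$. By Bernstein's inequality \citep[Theorem~2.8.1]{V}, its absolute value exceeds $\eta/2$ with probability at most $2e^{-cm}$.

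Put $k_1=n\wedge\lfloor c_1m/\log(en/\bar s)\rfloor$ with $c_1=c/14$. Eventually $k_1\ge\bar s$. For each union of two sets of $k_1$ coordinates, take a $1/4$-net of the corresponding unit sphere with at most $9^{2k_1}$ points. Altogether there are at most $(9en/k_1)^{2k_1}\le e^{7c_1m}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Hence, with probability tending to one,
\[
|v^\top(\hat\Gamma-\Sigma)v'|\le\eta\|v\|_2\|v'\|_2\quad\text{for all $k_1$-sparse }v,v'.
\]
If $k_1=n$, this already implies \eqref{rsc}. Otherwise, split $\delta\in\R^n$ into blocks of $k_1$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt{k_1}$. Thus
\[
\delta^\top\hat\Gamma\delta\ge(\gamma-2\eta)\|\delta\|_2^2-2\eta\|\delta\|_1^2/k_1 .
\]
Assumption~\ref{as3}(i) follows, with $\gamma_1=(\gamma+\mu)/2$ and $\tau_1=4\eta/c_1$.

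\emph{The score.} The summands of $\xi_j$ have bounded $\psi_1$-norm, because $\|b\|_2$ and $\|\beta^*\|_2$ are bounded. Let $b'=b$ in case (i) and $b'=b/(1+\omega)$ in case (iii), and put $V=\langle Z,b'\rangle-y$. For $j\notin\supp(b)$, the summand of $\xi_j$ is the centred version of $\zeta_j=M_j(X_j+W_j)V/p$, and $M_j$ is independent of the other two factors.

Given $M$, the pair $(X_j+W_j,V)$ is centred Gaussian with covariance $(\Sigma v_M)_j$, where $v_M=M\circ b'/p-\beta^*$. The Gaussian fourth moment formula gives
\[
\EE\zeta_j^2=(1+\omega)\EE V^2+\frac2p\,\EE(\Sigma v_M)_j^2 .
\]
The vector $\Sigma v_M$ has bounded Euclidean norm. So the last term exceeds any fixed positive number for only $O(1)$ indices.

Given $(X,y)$, the coordinates of $Z-X$ are independent and centred, and each has unconditional second moment $\omega$. Hence
\[
\EE V^2=\sigma^2+(b'-\beta^*)^\top\Sigma(b'-\beta^*)+\omega\|b'\|_2^2 .
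\]
By \eqref{bfacts}, this is at most $\sigma^2+\omega B^2+o(1)$ in case (i), and at most $\sigma^2+\omega B^2/(1+\omega)+o(1)$ in case (iii). As $|\supp(b)|=O(s)$, Assumption~\ref{as3}(ii) holds with the stated $\nu$. \qed

\subsection*{Proof of the lower bounds in Theorem~\ref{thm3}}

We use the classical prior with one spike in each block, as in \citet{SC}, and perturb $\Sigma$ together with $\beta^*$, as in \citet{WWBS}. The size of the perturbation is chosen to give the exact variance.

\emph{The prior.} Fix $\eta\in(0,1)$. If $\omega>0$, fix $B_0\in(0,B)$ and choose integers $K\to\infty$ with $K=o(R_q)$. Let $u\in\R^n$ have its first $K$ entries equal to $B_0/\sqrt K$ and the rest zero. If $\omega=0$, take $B_0=K=0$ and $u=0$. Let $\nu_0$ be $\nu$ with $B_0$ in place of $B$, and put
\[
s_0=\lfloor(1-\eta)s\rfloor,\qquad D=\Big\lfloor\frac{n-K}{s_0}\Big\rfloor,\qquad a^2=\frac{2(1-\eta)\nu_0^2\log D}m .
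\]
Then $D\to\infty$, $\log D\sim\log(en/s)$, and eventually $a\le w(s)$.

Take $s_0$ disjoint blocks of size $D$ among the last $n-K$ coordinates. Let $\theta$ have one entry equal to $a$ in each block, at independent uniform positions, and zeros elsewhere. Set
\[
\beta^*=u+\theta,\qquad \Sigma=\I+t(u\theta^\top+\theta u^\top),
\]
where $t=-\omega/(\sigma^2+\omega B_0^2)$ for (ii) and $t=0$ for (iii). We have $\|\theta\|_2^2=s_0a^2\to0$ and $\sum_j|\beta_j^*|^q\le o(R_q)+(1-\eta)R_q$. The matrix $\Sigma$ has unit diagonal and tends to $\I$ in operator norm. So all these pairs eventually belong to the parameter class.

\emph{The covariance of the data.} Append a zero coordinate to $\theta$. Direct multiplication shows that $(X+W,y)$ has covariance
\[
C_0+s_0a^2Q+\theta f^\top+f\theta^\top,\quad
C_0=\begin{pmatrix}\phi\I&u\\u^\top&\sigma^2+B_0^2\end{pmatrix},\quad
Q=\begin{pmatrix}0&tu\\tu^\top&1+2tB_0^2\end{pmatrix},\quad
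f=\begin{pmatrix}tu\\1+tB_0^2\end{pmatrix}.
\]
The smallest eigenvalue of $C_0$ is bounded away from zero, because $\sigma>0$.

Fix a block and condition on the spikes in the other blocks. If the remaining spike is at $j$, the covariance has the form $C'+a(e_jf^\top+fe_j^\top)$, where $C'$ does not depend on $j$. Moreover $C'-C_0\to0$ in operator norm, so $C'\succeq(1-o(1))C_0$. Here and below, the $o(1)$ terms are uniform in all spike positions. Let $P_j$ be the law of the $m$ masked observations, masks included. Let $P'$ be their law under the covariance $C'$.

\emph{The likelihood ratio.} Consider one observation. Let $O$ be its set of observed coordinates, including the response, and let a subscript $O$ denote restriction to these coordinates. Given $M$, the log-likelihood ratio under $P_j$ is distributed as
\begin{equation}\label{llr}
\frac12\sum_{l=1}^2\{x_lG_l^2-\log(1+x_l)\}.
\end{equation}
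The $G_l$ are independent standard normal variables, and $x_1,x_2=O(a)$ are the possibly nonzero eigenvalues of $a(C'_O)^{-1/2}(e_jf^\top+fe_j^\top)_O(C'_O)^{-1/2}$.

Under $C_0$, coordinate $j$ has variance $\phi$ and is independent of the others. Also $f_j=0$. Therefore
\[
x_1^2+x_2^2\le(2+o(1))\,a^2M_j\,\phi^{-1}f_O^\top(C_{0,O})^{-1}f_O .
\]
With $\chi=\|M\circ u\|_2^2/\phi$, the Schur complement formula gives
\[
f_O^\top(C_{0,O})^{-1}f_O=t^2\chi+\frac{\{1+t(B_0^2-\chi)\}^2}{\sigma^2+B_0^2-\chi}.
\]
This is bounded and independent of $M_j$. Since $\chi\to B_0^2/(1+\omega)$ in probability, its expectation tends to
\[
\frac{t^2B_0^2}{1+\omega}+\frac{\{1+t\omega B_0^2/(1+\omega)\}^2}{v_0},\qquad v_0:=\sigma^2+\frac{\omega B_0^2}{1+\omega}.
\]
For $t=0$ the limit is $1/v_0$. For $t=-\omega/v$ with $v=\sigma^2+\omega B_0^2$, it is $(v-v_0)/v^2+v_0/v^2=1/v$. In both cases it equals $(1+\omega)/\nu_0^2$.

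Since $\EE M_j/\phi=1/(1+\omega)$, the mean of \eqref{llr} is at most $(1+o(1))a^2/(2\nu_0^2)$. Its second moment is $O(a^2)$. Under $P_j$, the variable $\log(dP_j/dP')$ thus has mean at most $(1-\eta+o(1))\log D$ and variance $O(\log D)$. Chebyshev's inequality gives
\begin{equation}\label{conv}
P_j\big(dP_j/dP'>D^{1-\eta/2}\big)=o(1).
\end{equation}

\emph{Conclusion.} Given an estimator, let $z\in\R^D$ be its restriction to the block, divided by $a$. Let $J=\{j:\|z-e_j\|_2^2\le1-\eta\}$. For $j\in J$ we have $2z_j\ge\eta+\|z\|_2^2$, so $z_j^2\ge\eta\|z\|_2^2>0$. Hence $|J|\le1/\eta$. By \eqref{conv} and a change of measure,
\[
\frac1D\sum_jP_j(j\in J)\le o(1)+D^{-\eta/2}\sum_jP'(j\in J)\le o(1)+D^{-\eta/2}/\eta\to0 .
\]
So, under the prior, the expected fraction of blocks with squared error at most $(1-\eta)a^2$ tends to zero, uniformly over estimators. By Markov's inequality, with probability tending to one at least $(1-\eta)s_0$ blocks have a larger error. On that event,
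\[
\|\hat\beta-\beta^*\|_2^2\ge(1-\eta)^2s_0a^2,\qquad \|\hat\beta-\beta^*\|_1\ge(1-\eta)^{3/2}s_0a .
\]
Finally, $s_0\sim(1-\eta)s$, $a\sim\sqrt{1-\eta}\,(\nu_0/\nu)w(s)$ and $s=R_qw(s)^{-q}$. The claim follows because $\eta$ can be taken arbitrarily small and $\nu_0$ arbitrarily close to $\nu$. \qed

\end{document}
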